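\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lop}{\mathscr{L}}
\newcommand{\bnu}{{\bm{\nu}}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\bz}{{\bm{z}}}
\newcommand{\be}{{\bm{e}}}
\newcommand{\bxi}{{\bm{\xi}}}
\newcommand{\one}{\mathbf{1}}

\title{Physics-informed neural networks for high-dimensional diffusion-reaction equations:\\ a short proof of the practical existence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are widely used to solve Partial Differential Equations (PDEs) in many variables, and a basic question is how many training points they need. The \emph{practical existence theorem} of Brugiapaglia, Dexter, Karam and Wang gives an answer for periodic diffusion-reaction equations. It shows that a trained network matches the accuracy of an $s$-term Fourier approximation using a number of random points that is nearly linear in $s$ and logarithmic, or at most linear, in the dimension. Its proof combines a Gram matrix computation, a sparse recovery theorem obtained by generic chaining, and a network built from several modules. We give a short proof that uses no result from compressive sensing or neural network approximation. The main step is a one-sided sampling inequality, which we derive from Hoeffding's inequality and a union bound over level sets. The argument also removes the sparsity and smallness assumptions on the diffusion coefficient, gives an $H^2$ error bound for every positive reaction coefficient, and yields smaller architecture bounds.
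\end{abstract}

\section{Introduction}

Many models in physics, finance and control are PDEs in a large number of variables. Discretizing them on a grid takes a number of points that is exponential in the dimension, an instance of the \emph{curse of dimensionality}. \emph{Physics-Informed Neural Networks (PINNs)} dispense with the grid and minimize the residual of the equation at scattered points, see \cite{RPK}. One would like to know how many such points guarantee an accurate solution.

For steady-state diffusion-reaction equations on the torus, \citet[Theorem~1]{BDKW} proved a guarantee of this kind. It is a \emph{practical existence theorem} in the sense of \cite{AD}: it provides a class of networks, a loss and a number of samples such that every minimizer of the loss is accurate with high probability. The purpose of this paper is to give that theorem an elementary proof. Beyond calculus, linear algebra and Parseval's identity, we use only the inequalities of Markov and Hoeffding.

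\subsection{Main contributions}

\paragraph{i) A short, self-contained proof.} We keep the strategy of \cite{BDKW}, in which the hidden layers reproduce Fourier modes and the output layer is trained with an $\ell^1$ penalty. The steps that carry it out are replaced as follows. Everything in the right column is proved in \S\ref{sec:proofs}.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.12\textwidth}p{0.46\textwidth}p{0.31\textwidth}}
\hline
Step & Original proof & This paper\\
\hline
Operator & Entrywise formula for a Gram matrix, row sum estimates, Gershgorin's theorem & One integration by parts\\
Sampling & Cited theorem, proved by generic chaining & A union bound over level sets\\
Recovery & Robust null space property and a cited square-root LASSO theorem & The triangle and Cauchy--Schwarz inequalities\\
Network & Cited product networks, powers of cosines, multiple-angle formulas, expansion of $k$-fold complex products into $2^k$ real ones & One recursion, which writes a Fourier mode as a product of two lower modes\\
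\hline
\end{tabular}
\end{center}

\paragraph{ii) General diffusion coefficients.} The original theorem requires the diffusion coefficient to be a trigonometric polynomial close to a constant, and \citet[\S5.1.2]{BDKW} leave the nonsparse case open. Our proof applies to every positive $C^1$ coefficient.

\paragraph{iii) Stronger conclusions.} The $H^2$ error bound holds without the restriction $\rho<1$ on the reaction coefficient, and the depth bound no longer involves the dimension.

\subsection{Context and earlier work}
\label{sec:literature}

The proof in \cite{BDKW}, which is the only one we know, extends the analysis of \emph{Compressive Fourier Collocation (CFC)} by \cite{WB}. Its probabilistic core is imported from \cite{BDJR}, where a two-sided concentration inequality for bounded Riesz systems is proved by generic chaining. \cite{ABG} recently removed the upper Riesz constant from the resulting sampling condition, starting from a corrected form of the same inequality. These results descend from work on the restricted isometry property of subsampled Fourier matrices \citep{RV,Bourgain,HR}. For finite orthogonal transforms with entries of equal modulus, \cite{BIK} save a further logarithm through an entropy descent, a ghost sample and a count of correction records.

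Estimates like our Proposition~\ref{prop:sampling} are therefore known, and our contribution to it is the short proof. The closest argument, and the simplest we know, is that of \citet[\S3]{HR}. We borrow from it the use of Maurey's empirical method \citep{Pisier} at every dyadic scale. Haviv and Regev select an approximant at each scale, discard exceptional points, partition the other points by the first scale at which an approximant is large, and count tuples of approximants. We need only a lower bound with an unimportant constant, and this lets us omit all four operations and treat each scale on its own. At a single scale we use the averaging argument behind the margin bounds for boosting of \cite{SFBL}; see \cite{Breiman} for a version with a fast rate. Bounding an empirical norm from below through level sets is the idea of the small-ball method \citep{KM}.

The other ingredients are standard. Lemma~\ref{lem:operator} is the periodic $H^2$ regularity estimate, whose use in the analysis of collocation methods is established, see, e.g., \cite{CLS}. The recovery step is the usual comparison of objective values for the square-root LASSO \citep{BCW,ABB}. Exact multiplication by rectified power units appears in \cite{LTY,OSZ}. The cardinality bounds for hyperbolic crosses that we reprove are of the type found in \cite{KSU,CD}.

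\subsection{Outline of the paper}

In \S\ref{sec:setting} we fix the setting, state the theorem and check that it contains the original one. The proof occupies \S\ref{sec:proofs}, and \S\ref{sec:conclusion} lists some remaining questions.

\section{Problem setting}
\label{sec:setting}

\paragraph{Notation.} Let $\T^d=\mathbb{R}^d/\mathbb{Z}^d$ carry the uniform probability measure $\mu$, and let $F_\bnu(\bx)=\exp(2\pi\mathrm{i}\,\bnu\cdot\bx)$ for $\bnu\in\mathbb{Z}^d$. We write $\|v\|_{H^1}^2=\|v\|_{L^2}^2+\|\nabla v\|_{L^2}^2$ and $\|v\|_{H^2}^2=\|v\|_{H^1}^2+\|\nabla^2v\|_{L^2}^2$, with the Frobenius norm on the Hessian. Parseval's identity gives
\begin{equation}
\label{eq:parseval}
\|\nabla^2v\|_{L^2}=\|\Delta v\|_{L^2}
\quad\text{and}\quad
\|v\|_{H^2}\le\|(1-\Delta)v\|_{L^2},
\end{equation}
the latter because $1+y+y^2\le(1+y)^2$ for $y=4\pi^2\|\bnu\|_2^2$. The norm $\|v\|_{W^{2,\infty}}$ is the largest $L^\infty$-norm of a partial derivative of order at most two. The collocation points $\bx_1,\dots,\bx_m$ are always independent with law $\mu$. Their empirical measure is $\mu_m$, and
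\[
\|v\|_m^2=\frac1m\sum_{i=1}^m|v(\bx_i)|^2 .
\]
Finally, $\sigma_s(\bz)_1$ is the $\ell^1$-distance from $\bz$ to the vectors with at most $s$ nonzero entries.

\paragraph{Model problem.} Let $u\in H^2(\T^d)$ solve
\begin{equation}
\label{eq:pde}
\Lop u:=-\nabla\cdot(a\nabla u)+\rho u=f,
\quad\text{where } a\in C^1(\T^d),\ \min a>0,\ \rho>0,
\end{equation}
and where $f\in L^2(\T^d)$ is defined at every point. Our constants depend on $a$ and $\rho$ through $\rho$, the mean $a_{\bm0}=\int a\,\mathrm{d}\mu$, and
\[
\alpha=\min\{\min a,\rho\},\qquad
K=\max a+\max\|\nabla a\|_2+\rho,\qquad
\gamma=\frac{2K}{\alpha^2},\qquad
Q=(328\gamma K)^2 .
\]
Note that $K\ge\alpha$, so $\gamma K\ge2$.

\subsection{Periodic PINNs}
\label{sec:pinns}

We use the architecture of \citet[\S2.1]{BDKW}. It begins with the periodic layer of \cite{DN}, which computes $\cos(2\pi x_i+\phi_{ij})$ for $1\le i\le d$ and $1\le j\le l$, and passes each value through a scalar affine map and an activation. Then come $h\ge1$ hidden layers of width $w$, each an affine map followed by componentwise activations. The output is a linear combination of the last hidden layer. Such a network $\psi$ has $\mathrm{width}(\psi)=\max\{dl,w\}$ and $\mathrm{depth}(\psi)=h+4$. Each activation is the identity or the \emph{Rectified Power Unit} $\mathrm{RePU}_\ell(y)=\max\{0,y^\ell\}$. Our proof works equally for the convention $\max\{0,y\}^\ell$.

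Given a class $\mathcal{N}$ of networks, a regularizer $\mathcal{R}$ and $\lambda>0$, training means solving
\begin{equation}
\label{eq:training}
\min_{\psi\in\mathcal{N}}\ \|\Lop\psi-f\|_m+\lambda\mathcal{R}(\psi).
\end{equation}

\subsection{The practical existence theorem}

\paragraph{Target accuracy.} For a finite set $\Lambda\subset\mathbb{Z}^d$, define
\[
u_\Lambda=\sum_{\bnu\in\Lambda}\langle u,F_\bnu\rangle F_\bnu,
\qquad
\bm{c}_\Lambda=\Big(\big(4\pi^2\|\bnu\|_2^2+\rho/a_{\bm0}\big)\langle u,F_\bnu\rangle\Big)_{\bnu\in\Lambda}.
\]
The error will be bounded by
\[
\mathcal{E}_{s,\Lambda}(u)=\max\Big\{1,\frac{a_{\bm0}}{\rho}\Big\}\frac{\sigma_s(\bm{c}_\Lambda)_1}{\sqrt s}
+60\gamma K\left(\frac{d\,\|u-u_\Lambda\|_{W^{2,\infty}}}{\sqrt s}+\|u-u_\Lambda\|_{H^2}\right).
\]
This is the right-hand side of the original theorem, with explicit constants.

\begin{theorem}[Practical existence theorem]
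\label{thm:PET}
Let $d,s,n,\ell\in\mathbb{N}$ with $\ell\ge2$, let $\varepsilon\in(0,1)$, and let $\Lambda=\{\bnu\in\mathbb{Z}^d:\prod_{k}(1+|\nu_k|)\le n\}$ be the hyperbolic cross of order $n$. There exist
\begin{enumerate}[(i)]
\item a class $\mathcal{N}$ of networks as in \S\ref{sec:pinns}, with complex output weights, all of which satisfy
\begin{equation}
\label{eq:architecture}
\mathrm{width}(\psi)\le\max\{2d,\,16(\ell+1)|\Lambda|\},\qquad \mathrm{depth}(\psi)\le\log_2n+5,
\end{equation}
\item a regularizer $\mathcal{R}:\mathcal{N}\to[0,\infty)$,
\end{enumerate}
both depending only on $d$, $n$ and $\ell$, with the following property. Given $a,\rho,f$ as in \eqref{eq:pde}, let $\lambda=1/(40\gamma\sqrt s)$ and
\begin{equation}
\label{eq:samples}
m\ge12\,Qs\log^2(Qs)\Big(\min\{\log n+d,\ \log(2n)\log(2d)\}+\log(\varepsilon^{-1})\Big).
\end{equation}
Then, with probability at least $1-\varepsilon$, every minimizer $\hat\psi$ of \eqref{eq:training} satisfies
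\begin{align}
\label{eq:H2}
\|u-\hat\psi\|_{H^2}&\le\mathcal{E}_{s,\Lambda}(u),\\
\label{eq:graph}
\|u-\hat\psi\|_{L^2}+\|(\Delta-\rho)(u-\hat\psi)\|_{L^2}&\le(2+\rho)\,\mathcal{E}_{s,\Lambda}(u).
\end{align}
\end{theorem}

The following observations show that this contains \citet[Theorem~1]{BDKW}.
\begin{enumerate}[(i)]
\item The sampling condition and both error bounds have the original form, and $\lambda$ depends only on $a$, $\rho$ and $s$. As in the original proof, the points are drawn after the equation is fixed. The bound \eqref{eq:H2} was previously stated only for $\rho<1$.

\item The original theorem assumes in addition that $a=a_{\bm0}+\sum_{\bnu\in T}a_\bnu F_\bnu$ with
\[
\beta:=\sqrt{|T|}\,\|a-a_{\bm0}\|_{H^1}<\sqrt{b^2+a_{\bm0}^2}-b,\qquad b=a_{\bm0}+\frac{\rho}{4\pi^2}.
\]
We do not need this. When it holds, $\beta\le a_{\bm0}^2/(2b)\le a_{\bm0}/2$, and Cauchy--Schwarz bounds $|a-a_{\bm0}|$ and $\|\nabla a\|_2$ pointwise by $\beta$. Hence $\alpha\ge\min\{a_{\bm0}/2,\rho\}$ and $K\le2a_{\bm0}+\rho$. So $\gamma$, $K$ and $Q$ hide no growth in the dimension, and the constants are at most linear in $d$, as required. The coefficient $1+\frac14\sin(2\pi x_1)\sin(2\pi x_2)$ used in the experiments of \cite{BDKW} has $\beta>2$. It violates their assumption but is covered here.

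\item The original bounds on width and depth are, respectively,
\[
c_\ell\min\{4n^516^d,e^2n^{2+\log_2d}\}\,d\min\{2^d,n\}
\quad\text{and}\quad
c\,(\log_2n+\min\{\log_2d,n\}).
\]
They follow from \eqref{eq:architecture} and \eqref{eq:cardinality} below with $c_\ell=16(\ell+1)$ and $c=6$. The one exception is $n=d=1$, where the original depth bound equals zero and must be read as a constant.
\end{enumerate}

\section{Proof of the practical existence theorem}
\label{sec:proofs}

We first prove the error bound for trigonometric polynomials, and then realize these as networks. For a finite nonempty set $\Lambda\subset\mathbb{Z}^d$ with $N=|\Lambda|$, put
\[
\Psi_\bnu=\frac{F_\bnu}{1+4\pi^2\|\bnu\|_2^2},
\qquad
v_\bz=\sum_{\bnu\in\Lambda}z_\bnu\Psi_\bnu\quad(\bz\in\C^\Lambda).
\]

\subsection{Compressive Fourier collocation with a general diffusion coefficient}

\subsubsection{Preliminary facts}

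\begin{lemma}[Bounds for the operator]
\label{lem:operator}
For all $\bz\in\C^\Lambda$, $\bnu\in\mathbb{Z}^d$ and $v\in H^2(\T^d)$,
\begin{gather}
\label{eq:lower}
\|v_\bz\|_{H^2}\le\|\bz\|_2\le\gamma\|\Lop v_\bz\|_{L^2},\\
\label{eq:upper}
|\Lop\Psi_\bnu|\le K,\qquad
\|\Lop v\|_{L^2}\le K\|v\|_{H^2},\qquad
\|\Lop v\|_{L^\infty}\le dK\|v\|_{W^{2,\infty}}.
\end{gather}
\end{lemma}

\begin{proof}
The bounds \eqref{eq:upper} follow from $|\Lop v|\le a|\Delta v|+\|\nabla a\|_2\|\nabla v\|_2+\rho|v|$ and \eqref{eq:parseval}. Now let $v=v_\bz$. Since $\|\bz\|_2=\|(1-\Delta)v\|_{L^2}$, the first inequality in \eqref{eq:lower} is \eqref{eq:parseval}. Integration by parts gives
\[
\alpha\|v\|_{H^1}^2\le\int\big(a\|\nabla v\|_2^2+\rho|v|^2\big)\,\mathrm{d}\mu=\langle\Lop v,v\rangle,
\]
so $\|v\|_{H^1}\le\|\Lop v\|_{L^2}/\alpha$. The identity $a(1-\Delta)v=\Lop v+\nabla a\cdot\nabla v+(a-\rho)v$ then yields
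\[
\alpha\|\bz\|_2\le\|\Lop v\|_{L^2}+K\|v\|_{H^1}\le\frac{2K}{\alpha}\|\Lop v\|_{L^2}.\qedhere
\]
\end{proof}

We use two scalar tail bounds. The first is the inequality of \cite{Hoeffding}: an average of $k$ independent random variables in $[-1,1]$ differs from its mean by more than $t$ with probability at most $2e^{-kt^2/2}$. The second is a standard form of Chernoff's bound.

\begin{lemma}[Chernoff's bound]
\label{lem:chernoff}
Let $\varphi:\T^d\to[0,1]$ be measurable and let $\theta>0$. Each of the inequalities
\[
\int\varphi\,\mathrm{d}\mu\le2\int\varphi\,\mathrm{d}\mu_m+\frac{2\theta}{m},
\qquad
\int\varphi\,\mathrm{d}\mu_m\le2\int\varphi\,\mathrm{d}\mu+\frac{\theta}{m}
\]
fails with probability at most $e^{-\theta}$.
\end{lemma}

\begin{proof}
Let $Y=\sum_i\varphi(\bx_i)$. On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. By independence, $\exp(\frac12\mathbb{E}Y-Y)$ and $\exp(Y-2\mathbb{E}Y)$ therefore have mean at most $1$. Apply Markov's inequality.
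\end{proof}

\subsubsection{A one-sided sampling inequality}

The next result takes the place of the chaining theorem. It assumes no orthogonality or Riesz property.

\begin{proposition}[One-sided sampling inequality]
\label{prop:sampling}
Let $\Phi_1,\dots,\Phi_N:\T^d\to\C$ be measurable with $|\Phi_j|\le K$. Let $J\in\mathbb{N}$, $\varepsilon\in(0,1)$ and $m\ge4^JJ^2\log(8N/\varepsilon)$. Then, with probability at least $1-\varepsilon/2$,
\[
\Big\|\sum_jz_j\Phi_j\Big\|_{L^2}\le10\,\Big\|\sum_jz_j\Phi_j\Big\|_m+41\cdot2^{-J}K\|\bz\|_1
\quad\text{for all }\bz\in\C^N.
\]
\end{proposition}

\begin{proof}
By scaling, assume $K=1$ and $\|\bz\|_1=1$. Put $\delta=4^{-J}$ and $\mathcal{D}=\{\pm\operatorname{Re}\Phi_j,\pm\operatorname{Im}\Phi_j\}_{j\le N}$. The real and imaginary parts of $\sum_jz_j\Phi_j$ lie in $\sqrt2\operatorname{conv}\mathcal{D}$. As $96\le10^2$ and $4\cdot405\le41^2$, it suffices to prove
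\begin{equation}
\label{eq:real}
\|g\|_{L^2}^2\le96\|g\|_m^2+405\,\delta\quad\text{for all }g\in\operatorname{conv}\mathcal{D}.
\end{equation}
Below, $t$ ranges over the $J$ levels $2^{-1},\dots,2^{-J}$, and $k_t=5J/t^2$.

\medskip\noindent\textbf{Step 1: A union bound.}
There are at most $(4N)^{k_t}$ averages $G$ of $k_t$ elements of $\mathcal{D}$, repetitions allowed. For each of them, apply Lemma~\ref{lem:chernoff} to the indicator of $\{|G|>2t\}$ with $\theta=k_t\log(8N/\varepsilon)$. By the assumption on $m$, we obtain
\begin{equation}
\label{eq:union}
\mu(|G|>2t)\le2\mu_m(|G|>2t)+\frac{10\,\delta}{Jt^2}
\quad\text{for all $t$ and all such $G$},
\end{equation}
except with probability $\sum_t(\varepsilon/2)^{k_t}\le\sum_{k\ge2}(\varepsilon/2)^k\le\varepsilon/2$. Fix points for which \eqref{eq:union} holds.

\medskip\noindent\textbf{Step 2: Averaging.}
Any $g\in\operatorname{conv}\mathcal{D}$ is the mean of a probability distribution on $\mathcal{D}$. Let $G$ be the average of $k_t$ independent draws from it. For every $\bx$, Hoeffding's inequality gives $\mathbb{P}_G(|G(\bx)-g(\bx)|>t)\le2e^{-5J/2}\le\delta$, and hence
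\[
\one\{|g(\bx)|>3t\}-\delta\ \le\ \mathbb{P}_G\big(|G(\bx)|>2t\big)\ \le\ \one\{|g(\bx)|>t\}+\delta .
\]
Taking the expectation of \eqref{eq:union} over $G$ therefore gives
\begin{equation}
\label{eq:levels}
\mu(|g|>3t)\le2\mu_m(|g|>t)+3\delta+\frac{10\,\delta}{Jt^2}.
\end{equation}

\medskip\noindent\textbf{Step 3: Summing over the levels.}
Every $y\in[0,1]$ satisfies
\[
y^2\le9\delta+36\sum_tt^2\,\one\{y>3t\}
\qquad\text{and}\qquad
\sum_tt^2\,\one\{y>t\}\le\tfrac43y^2.
\]
The first holds because either $y\le3\cdot2^{-J}$, or $3t<y\le6t$ for some level $t$. The second is a geometric series. Multiply \eqref{eq:levels} by $t^2$, sum over $t$, and use these two bounds with $y=|g(\bx)|$. Since $\sum_tt^2\le\frac13$, we get
\[
\|g\|_{L^2}^2\le9\delta+36\Big(\tfrac83\|g\|_m^2+\delta+10\delta\Big),
\]
which is \eqref{eq:real}.
\end{proof}

\subsubsection{CFC convergence}

\begin{theorem}[Convergence of CFC]
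\label{thm:CFC}
Assume \eqref{eq:pde}. Let $s\in\mathbb{N}$, $\varepsilon\in(0,1)$, $\lambda=1/(40\gamma\sqrt s)$ and $m\ge Qs\log^2(Qs)\log(8N/\varepsilon)$. With probability at least $1-\varepsilon$, every minimizer $\hat\bz$ of
\begin{equation}
\label{eq:lasso}
\min_{\bz\in\C^\Lambda}\ \|\Lop v_\bz-f\|_m+\lambda\|\bz\|_1
\end{equation}
satisfies $\|u-v_{\hat\bz}\|_{H^2}\le\mathcal{E}_{s,\Lambda}(u)$.
\end{theorem}

\begin{proof}
Put $r=u-u_\Lambda$ and $E=\|f-\Lop u_\Lambda\|_m$. We may assume $\|r\|_{W^{2,\infty}}<\infty$, as the claim is empty otherwise.

\medskip\noindent\textbf{Step 1: Stability.}
Choose $J\in\mathbb{N}$ with $164\gamma K\sqrt s\le2^J<328\gamma K\sqrt s$. Then $4^J\le Qs$ and $J\le\log(Qs)$, so Proposition~\ref{prop:sampling} applies to the functions $\Lop\Psi_\bnu$, which are bounded by $K$. Moreover, $41\cdot2^{-J}K\le10\lambda$. Together with \eqref{eq:lower}, this shows that, with probability at least $1-\varepsilon/2$,
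\begin{equation}
\label{eq:stability}
\|\bz\|_2\le10\gamma\big(\|\Lop v_\bz\|_m+\lambda\|\bz\|_1\big)\quad\text{for all }\bz\in\C^\Lambda.
\end{equation}

\medskip\noindent\textbf{Step 2: Truncation error.}
Almost everywhere, $f-\Lop u_\Lambda=\Lop r$, and the points almost surely avoid any given null set. Apply the second inequality of Lemma~\ref{lem:chernoff} to $|\Lop r|^2/\|\Lop r\|_{L^\infty}^2$ with $\theta=\log(2/\varepsilon)\le m/s$. By \eqref{eq:upper}, with probability at least $1-\varepsilon/2$,
\begin{equation}
\label{eq:truncation}
E\le\sqrt2\,\|\Lop r\|_{L^2}+\frac{\|\Lop r\|_{L^\infty}}{\sqrt s}
\le\sqrt2K\|r\|_{H^2}+\frac{dK\|r\|_{W^{2,\infty}}}{\sqrt s}.
\end{equation}
If $\Lop r=0$, this holds almost surely.

\medskip\noindent\textbf{Step 3: Error bound.}
Suppose that \eqref{eq:stability} and \eqref{eq:truncation} hold. Write $u_\Lambda=v_\bxi$ and $\be=\hat\bz-\bxi$. The objective in \eqref{eq:lasso} is no larger at $\hat\bz$ than at $\bxi$, and $\|\Lop v_\be\|_m\le\|\Lop v_{\hat\bz}-f\|_m+E$. Hence
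\[
\|\Lop v_\be\|_m+\lambda\|\be\|_1\le2E+\lambda\sum_{\bnu\in\Lambda}\big(|e_\bnu|+|\xi_\bnu|-|\xi_\bnu+e_\bnu|\big).
\]
Each summand is at most $2\min\{|e_\bnu|,|\xi_\bnu|\}$. Use $|e_\bnu|$ at the $\min\{s,N\}$ entries of $\bxi$ of largest modulus and $|\xi_\bnu|$ elsewhere. The sum is then at most $2\sqrt s\|\be\|_2+2\sigma_s(\bxi)_1$, and \eqref{eq:stability} gives
\[
\|\be\|_2\le20\gamma E+\frac12\|\be\|_2+\frac{\sigma_s(\bxi)_1}{2\sqrt s}.
\]
Rearranging and using \eqref{eq:lower}, we find
\[
\|u-v_{\hat\bz}\|_{H^2}\le\|r\|_{H^2}+\|\be\|_2\le\|r\|_{H^2}+40\gamma E+\frac{\sigma_s(\bxi)_1}{\sqrt s}.
\]
The claim follows from \eqref{eq:truncation}, since $|\xi_\bnu|\le\max\{1,a_{\bm0}/\rho\}|c_\bnu|$ and $1+40\sqrt2\gamma K\le60\gamma K$.
\end{proof}

\begin{remark}
\cite{BDKW} normalize $F_\bnu$ by $4\pi^2\|\bnu\|_2^2+\rho/a_{\bm0}$. Our choice makes $\mathcal{R}$ independent of the equation. The two normalizations agree up to the factor $\max\{\rho/a_{\bm0},a_{\bm0}/\rho\}$, so Lemma~\ref{lem:operator} and Theorem~\ref{thm:CFC} also hold for theirs, with adjusted constants.
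\end{remark}

\subsection{Proof of Theorem~\ref{thm:PET}}

From now on, $\Lambda$ is the hyperbolic cross of order $n$.

\paragraph{Step 1: One product in one layer.} The polynomials $(y+j)^\ell$, $0\le j\le\ell$, span all polynomials of degree at most $\ell$, by the Vandermonde determinant. Also, $y^\ell$ is a linear combination of $\mathrm{RePU}_\ell(y)$ and $\mathrm{RePU}_\ell(-y)$. So $y^2$ is a linear combination of $2(\ell+1)$ neurons. A real product takes two squares, as $4pq=(p+q)^2-(p-q)^2$, and a complex product takes four real products. Consequently, if two functions are complex affine combinations of the real neurons of one layer, their product is a complex linear combination of $16(\ell+1)$ real neurons in the next.

\paragraph{Step 2: The network class.} Take the periodic layer with $l=2$, phases $0$ and $-\pi/2$, and identity maps. It outputs $\cos(2\pi x_i)$ and $\sin(2\pi x_i)$, so every $F_\bnu$ with $\|\bnu\|_1\le1$ is an affine combination of its neurons. We construct hidden layers inductively so that the neurons of the $k$th one span all $F_\bnu$ with $\bnu\in\Lambda$ and $\|\bnu\|_1\le2^k$.

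Such a $\bnu$ is a sum of $\|\bnu\|_1$ signed coordinate vectors. Dividing them into two groups of size at most $2^{k-1}$ gives $\bnu=\bnu'+\bnu''$ with $\bnu',\bnu''\in\Lambda$ and $\|\bnu'\|_1,\|\bnu''\|_1\le2^{k-1}$. Since
\[
F_\bnu=F_{\bnu'}F_{\bnu''},
\]
Step~1 provides the $k$th layer, which we pad with zero neurons to width $16(\ell+1)N$. Every $\bnu\in\Lambda$ has $\|\bnu\|_1<\prod_i(1+|\nu_i|)\le n$, so $h=\max\{1,\lceil\log_2n\rceil\}$ hidden layers suffice. This proves \eqref{eq:architecture}.

With these layers fixed, each $v_\bz$ is realized by output weights depending linearly on $\bz$. Let $\mathcal{N}$ consist of these networks, and set $\mathcal{R}(v_\bz)=\|\bz\|_1$. Then \eqref{eq:training} is exactly \eqref{eq:lasso}.

\paragraph{Step 3: The number of samples.} For $p\ge2$ we have $\sum_{j\ge2}j^{-p}\le2^{2-p}\sum_{j\ge2}j^{-2}\le2^{2-p}$, and so
\[
N\le\sum_{\bnu\in\mathbb{Z}^d}\frac{n^p}{\prod_i(1+|\nu_i|)^p}\le n^p(1+2^{3-p})^d .
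\]
The choices $p=2$ and $p=2+\log_2d$ give
\begin{equation}
\label{eq:cardinality}
N\le\min\{n^23^d,\ e^2n^{2+\log_2d}\}.
\end{equation}
Taking logarithms, and using $\log(4d)\le2\log(2d)$ and $\log(2n)\log(2d)\ge\log^22$, we obtain
\[
\log(8N)\le12\min\{\log n+d,\ \log(2n)\log(2d)\}.
\]
Thus \eqref{eq:samples} implies the sampling condition of Theorem~\ref{thm:CFC}, which gives \eqref{eq:H2}. Finally, \eqref{eq:graph} follows because $\|v\|_{L^2}+\|(\Delta-\rho)v\|_{L^2}\le(2+\rho)\|v\|_{H^2}$ by \eqref{eq:parseval}. \qed

\section{Conclusions and open problems}
\label{sec:conclusion}

The practical existence theorem for periodic PINNs follows from an energy estimate, a one-sided sampling inequality and the product rule for Fourier modes. The operator enters only through Lemma~\ref{lem:operator}, so the proof applies to any linear operator satisfying bounds of the form \eqref{eq:lower} and \eqref{eq:upper}.

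We have not optimized the constants, and they deteriorate as $\rho$ or $\min a$ tends to zero. In the factor $\log^2(Qs)$, one logarithm counts the levels and the other comes from the size of $k_t$. The work of \cite{BIK} suggests that a longer argument can remove one of them, but we do not prove this here.

Several limitations of the original theorem remain. Only the output layer is trained, the loss is minimized exactly, and the construction relies on RePU activations and periodic boundary conditions. Our argument does not address whether comparable guarantees hold when all layers are trained by a gradient method.

\end{document}
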